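# The Hessian Rank of Linear Convolutional Networks at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Hofmann and Schölkopf bounded the Hessian rank of a deep linear convolutional network (CNN) by estimating one block-column per layer and summing. We determine the generic rank of each block-column of the loss Hessian exactly, for all depths, channel numbers and filter sizes. We then prove that these ranks sum to the rank of the whole Hessian for a class of networks with arbitrarily severe bottlenecks. Under a mild condition on the output layer, the class contains every network of constant width with filters of size at least two. For filters of size three, the rank becomes affine in the width only when the width is about twice the depth. Much narrower networks have almost full rank in their hidden layers.

## 1 Introduction

Consider a linear CNN with input length 1024, ten outputs, and twenty hidden layers, each with $m$ channels and filters of size three. How many directions in parameter space have curvature? The bounds of Singh et al. [1] show that the Hessian rank grows at most linearly in $m$ as $m\to\infty$. For the three networks below, however, those bounds are no smaller than the number of parameters. Our formula gives the exact values.

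| $m$ | Parameters | Generic Hessian rank | Hidden-layer parameters | Their contribution to the rank |
|---|---|---|---|---|
| 4 | 40,284 | 11,306 | 924 | 903 |
| 16 | 172,080 | 21,832 | 14,640 | 10,937 |
| 64 | 863,424 | 66,540 | 233,664 | 53,677 |

The last two columns show a change of regime. It is caused by *bottlenecks*, meaning layers with fewer channels than their receptive field has entries. Our aim is to compute the Hessian rank in their presence.

## 2 Related Work

**Hessian rank.** The degeneracy of neural network Hessians was observed in [3]. For fully-connected linear networks, [2] proved rank bounds and found an exact formula empirically. The closest work is [1], which transfers these bounds to CNNs through Toeplitz matrices and refines them for one hidden layer. We adopt its setting and its division of the Hessian into block-columns. More recent papers study Hessian eigenvalues through symmetry [4, 5] and bound inter-layer Gauss–Newton blocks [6]. We know of no published exact formula for deep multi-channel CNNs.

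**Algebraic tools.** Single-channel linear CNNs were studied as products of polynomials in [7]. The relation between linear systems and vector bundles on $\mathbb P^1$ goes back to Martin and Hermann [8]. The loci where such bundles have a given splitting type are classical [9, 10], and our Lemma 6 is a standard consequence of that theory. We also use the linearity of the fibres of a gradient map, which goes back to Gordan and Noether [11]; see also [12].

**Our contributions.**

1. For every architecture, we find the exact generic rank of each block-column of the loss Hessian (Theorem 1). This is the best bound that summing over block-columns can give.
2. We prove that the sum is attained, and identify the kernel, for constant-width networks of every width and depth and for many networks of varying width, under a mild condition on the output layer (Theorem 2).
3. We locate the width at which the square-root law of [1] begins (Corollary 3).

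## 3 Setup and Background

**Notation.** Let $\mathcal P_a$ be the polynomials in $z$ of degree at most $a$. We write $X^*$ for a dual space and $u_+=\max(u,0)$. *Generic* means outside a proper algebraic subset, and hence almost surely under any density. Generic ranks agree over $\mathbb R$ and $\mathbb C$, and we work over $\mathbb C$ unless stated otherwise.

**Setting.** As in [1], the network is one-dimensional and linear, with stride one and without padding or biases. Layer $l\in\{1,\dots,L+1\}$ has $m_l$ output channels, filter size $k_l$, and $p_l=m_lm_{l-1}k_l$ parameters. The input has length $d$ and $m_0=1$. Put
$$e_l=k_l-1,\qquad a_l=e_1+\dots+e_l,\qquad \rho_l=a_l+1,\qquad d_l=d-a_l,\qquad p=\sum_l p_l .$$
Thus $\rho_l$ is the receptive field and $d_l$ is the spatial dimension. The output layer is dense, so $k_{L+1}=d_L$ and $m_{L+1}=K$.

**Hessian.** The loss Hessian is $H_{\mathcal L}=H_O+H_F$, the sum of the outer-product and functional Hessians. We write $H^{\bullet l}$ for the columns belonging to layer $l$. The *generic MSE setting* means squared loss, any fixed input covariance $\Sigma_{\mathbf{xx}}\succ0$, and a generic pair $(\theta,\Sigma_{\mathbf{yx}})$ of weights and label–input covariance.

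### 3.1 Background

Put $M_l=m_ld_l$ and $q=\min_{0\le l\le L+1}M_l$. Suppose the residual–input covariance has full rank $s=\min(d,K)$. Theorems 5 and 6 of [1] state that
$$\operatorname{rk}H_O\le\min\big(p,\,q(d+K-q)\big),\qquad \operatorname{rk}H_F^{\bullet l}\le\min\big(p_l,\,q(M_{l-1}+M_l-q)\big),\tag{1}$$
where $M_0$ and $M_{L+1}$ are replaced by $s$ in the second bound. The sum of these bounds is their bound on $\operatorname{rk}H_{\mathcal L}$.

## 4 Polynomial Framework for CNN Hessians

Identify layer $l$ with the matrix $W_l\in\mathcal P_{e_l}^{m_l\times m_{l-1}}$ whose coefficients are the filter entries. Composition of convolutions becomes multiplication. The filter of the first $l$ layers is
$$A_l=W_l\cdots W_1\in\mathcal P_{a_l}^{m_l},\qquad A_0=1.$$
The loss is a function of $A_{L+1}$. Let $\Omega\in(\mathcal P_{d-1}^K)^*$ be its derivative. For squared loss, $\Omega$ is the residual–input covariance.

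### 4.1 Gradients and null directions

For $A\in\mathcal P_a^m$, $W\in\mathcal P_e^{m'\times m}$ and $\beta\in(\mathcal P_{a+e}^{m'})^*$, define
$$(\beta W)(f)=\beta(Wf)\quad(f\in\mathcal P_a^m),\qquad (A\beta)(u)=\beta(uA)\quad(u\in\mathcal P_e^{m'\times m}).$$
Backpropagation reads $\beta_{L+1}=\Omega$ and $\beta_{l-1}=\beta_lW_l$. The gradient with respect to $W_l$ is $G_l=A_{l-1}\beta_l$. Set
$$N(A,\beta)=\{v\in\mathcal P_e^{m'\times m}:\ vA=0,\ \beta v=0\},\qquad N_l=N(A_{l-1},\beta_l).$$
Adding an element of $N_l$ to $W_l$ changes no $A_j$ and no $\beta_j$. It therefore changes no gradient, and
$$N_1\oplus\dots\oplus N_{L+1}\subseteq\ker H_{\mathcal L}.\tag{2}$$

### 4.2 Hankel profiles

For $G\in(\mathcal P_e^{m'\times m})^*$ and $0\le t\le e$, let $\operatorname{rk}_tG$ be the rank of the block Hankel form
$$(u',u)\mapsto G(u'u),\qquad u'\in\mathcal P_{e-t}^{m'\times1},\quad u\in\mathcal P_t^{1\times m}.$$
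A *profile* for $(m,m',e)$ is an integer sequence $h=(h_0,\dots,h_e)$ for which, with $h_{-1}=h_{e+1}=0$, the numbers
$$n_{-1}=m-h_0,\qquad n_t=2h_t-h_{t-1}-h_{t+1}\quad(0\le t\le e),\qquad n_{e+1}=m'-h_e$$
are nonnegative. We put
$$\mathcal S(h)=\{G:\operatorname{rk}_tG\le h_t\text{ for all }t\},\qquad \nu(h)=\sum_{-1\le s<t\le e+1}(t-s-1)\,n_sn_t .$$

## 5 Key Results on the CNN Hessian Rank

**Block-columns.** Associate with layer $l$ the following profile for $(m_{l-1},m_l,e_l)$, and the number $R_l$:
$$h^{(l)}_t=\min_{0\le i\le L+1}m_i\big(|a_{l-1}+t-a_i|+1\big),\qquad R_l=p_l-\nu(h^{(l)}).$$

> **Theorem 1.** Consider any architecture.
>
> (a) For every twice differentiable loss, all data and all weights, the $l$-th block-columns of $H_{\mathcal L}$, $H_O$ and $H_F$ have rank at most $R_l$. In particular, $\operatorname{rk}H_{\mathcal L}\le\sum_lR_l$.
>
> (b) In the generic MSE setting, $\operatorname{rk}H_{\mathcal L}^{\bullet l}=R_l$ for every $l$.

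The proof is in Appendix B.1, where we also show that $\sum_lR_l$ never exceeds the sum of the bounds (1). When $k_l=1$, we get $\nu(h^{(l)})=(m_{l-1}-h^{(l)}_0)(m_l-h^{(l)}_0)$. This has the form of the layerwise rank deficiency observed in [2].

### 5.1 Exact rank of the loss Hessian

Given $(m,m',a,k)$, split $a$ into $m-1$ nonnegative integers $g_i$ that differ by at most one. Split $a+k+1$ into $m'+1$ integers $g'_j$ in the same way. Define
$$\hat\nu=\sum_{i=1}^{m-1}\sum_{j=1}^{m'+1}(k-g_i-g'_j)_+ ,$$
with $\hat\nu=0$ when $m=1$. Call $(m,m',a,k)$ *roomy* if $m\ge2$ and
$$\Big\lceil\frac a{m-1}\Big\rceil+\Big\lceil\frac{a+k+1}{m'+1}\Big\rceil\le k .$$
In that case no term is truncated, so
$$\hat\nu=mm'k-m(a+1)-m'(a+k)+1.\tag{3}$$
For layer $l$ we apply these definitions to $(m_{l-1},m_l,a_{l-1},k_l)$ and write $\hat\nu_l$.

> **Theorem 2.** Assume that
>
> (A1) each layer $l\in\{2,\dots,L\}$ either has $m_l=m_{l-1}$ and $k_l\ge2$, or is roomy;
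>
> (A2) $K\ge\min(m_L,\ \rho_L/d_L)$.
>
> Then, in the generic MSE setting, $\ker H_{\mathcal L}=\bigoplus_lN_l$ with $\dim N_l=\hat\nu_l=p_l-R_l$. Hence
> $$\operatorname{rk}H_{\mathcal L}=\sum_{l=1}^{L+1}R_l=p-\sum_{l=2}^{L+1}\hat\nu_l .$$
> If $Kd_L\ge\rho_L$, then also $\operatorname{rk}H_F=m_L\rho_L+\sum_{l=1}^LR_l$.

At constant width, (A1) restricts neither the width nor the depth. Condition (A2) holds whenever the last hidden receptive field covers at most a fraction $K/(K+1)$ of the input. If layers $2,\dots,L+1$ are all roomy, (3) gives
$$\operatorname{rk}H_{\mathcal L}=2\sum_{l=1}^Lm_l\rho_l+Kd-L .$$

The proof occupies Appendices B.2–B.4. In a roomy layer, the gradient $G_l$ locally determines $A_{l-1}$ and $\beta_l$ up to scale. This fails in narrow layers, so we argue differently. An additional kernel vector would generate a whole line along which the gradient is constant. We degenerate such lines to an explicit configuration in which $A_{l-1}$ and $\beta_l$ can move only by rescalings $(\tau,\tau^{-1})$. No nonconstant polynomial curve has this form.

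## 6 Width versus Depth

> **Corollary 3.** Let all hidden layers have $m$ channels and filter size three, and assume (A2). In the generic MSE setting, $\operatorname{rk}H_{\mathcal L}=\sum_lR_l$, where $R_1=3m$ and, for $2\le l\le L$,
> $$R_l=\begin{cases}4ml-1,& l\le (m+1)/2,\\ 3m^2-4(m-l)^2,& (m+1)/2\le l\le m,\\ 3m^2,& l\ge m.\end{cases}$$

This follows by evaluating $\hat\nu$ at $(m,m,2l-2,3)$. Hidden layers beyond the $m$-th contribute nothing to the kernel. The hidden layers therefore have fewer than $3m^3$ null directions at any depth, among roughly $3m^2L$ parameters, and they have almost full rank when $L\gg m$. For $m\ge2L-1$ their contribution to the rank is affine in $m$. This is the square-root regime of [1].

## 7 Conclusion

The block-column ranks of a linear CNN are determined by one piecewise linear function of its widths and receptive fields. Under (A1) and (A2), they add up to the rank of the Hessian. We expect the same for every architecture. Outside these assumptions, for example after an abrupt change of width deep in a narrow network, we have proved only Theorem 1. Strides, images and nonlinear activations are not treated here.

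## Appendix A. Tools

### A.1 Two facts about Hessians

**Lemma 4.** Let $DA_{L+1}$ be the Jacobian of $\theta\mapsto A_{L+1}$, and fix any real $(\theta,\Omega)$. In the generic MSE setting, any set of columns of $H_{\mathcal L}$ has rank at least that of the same columns of the stacked matrix $\begin{pmatrix}DA_{L+1}(\theta)\\ H_F(\theta,\Omega)\end{pmatrix}$.

*Proof.* We may use $(\theta,\Omega)$ as coordinates in place of $(\theta,\Sigma_{\mathbf{yx}})$. The matrix $H_O$ does not depend on $\Omega$, and $H_F$ is linear in $\Omega$. At the complex point $(\theta,\mathrm i\Omega)$ the Hessian is therefore $H_O+\mathrm iH_F$, with both matrices real and symmetric.

If this matrix kills $v$, taking the real part of $\bar v^\top(H_O+\mathrm iH_F)v$ gives $\bar v^\top H_Ov=0$. Since $\Sigma_{\mathbf{xx}}\succ0$, we get $DA_{L+1}v=0$, and then $H_Fv=0$. The generic rank is at least the rank at this point. ∎

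**Lemma 5** (classical [11, 12]). Suppose the Hessian of a polynomial $f$ attains its maximal rank at $w$, and $u$ lies in its kernel. Then $\nabla f(w+tu)=\nabla f(w)$ for all $t$.

*Proof.* Near $w$, the map $\nabla f$ has constant rank, so its local image $X$ and its fibres are manifolds. The tangent space of a fibre at $w'$ is $\ker\nabla^2f(w')$. By symmetry of the Hessian, this is the annihilator of $T_{\nabla f(w')}X$, so it is constant along the fibre. The fibre is thus locally an affine space. The identity holds for small $t$, and hence for all $t$. ∎

### A.2 Hankel strata

Every vector bundle on $\mathbb P^1$ is a direct sum of line bundles, by Grothendieck's theorem. We also use the following specialization theorem [9, 10]. Suppose $E_0$ and $E_1$ have the same rank and degree, and $\dim H^0(E_1(t))\le\dim H^0(E_0(t))$ for all $t$. Then there is a family of bundles over a disc with central member $E_0$ and all other members isomorphic to $E_1$.

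**Lemma 6.** For a profile $h$, the variety $\mathcal S(h)$ is irreducible of codimension $\nu(h)$. The subset $\mathcal S^\circ(h)$ where $\operatorname{rk}_t=h_t$ for all $t$ is open and dense in it.

*Proof.* Put $V=\mathcal O(-2)^m$ and $V'=\mathcal O(e)^{m'}$. Serre duality identifies $G$ with the class of an extension $0\to V\to E_G\to V'\to0$. The connecting map $H^0(V'(-t))\to H^1(V(-t))$ is the $t$-th Hankel form. With $\operatorname{rk}_{-1}=\operatorname{rk}_{e+1}=0$, this gives
$$\dim H^0(E_G(-t))=m'(e+1-t)-\operatorname{rk}_tG\qquad(-1\le t\le e+1).$$
The summands of $E_G$ have degrees in $[-2,e]$, because $H^1(E_G(1))=H^0(E_G(-e-1))=0$. Taking second differences shows that $G\in\mathcal S^\circ(h)$ exactly when
$$E_G\cong E:=\bigoplus_t\mathcal O(t-1)^{n_t}.$$
Note that $\dim H^1(\operatorname{End}E)=\nu(h)$.

If $G\in\mathcal S(h)$, the specialization theorem deforms $E_G$ to $E$. The surjection onto $V'$ extends over the family because $\operatorname{Ext}^1(E_G,V')=0$. Its kernel remains $V$ because $H^1(\operatorname{End}V)=0$. So $G$ is a limit of points of $\mathcal S^\circ(h)$. Taking $G=0$ shows that $\mathcal S^\circ(h)$ is nonempty.

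The exact sequences $0\to V\to E\to V'\to0$ form a principal $GL_m$-bundle over an open subset of $\operatorname{Hom}(E,V')$. This irreducible variety maps onto $\mathcal S^\circ(h)$. The fibres are $\operatorname{Aut}E$-orbits, and they are free because $\operatorname{Hom}(V',V)=0$. Writing $\chi$ for the Euler form, we obtain
$$\dim\mathcal S^\circ(h)=\chi(E,V')+\chi(V,V)-\chi(E,E)-\nu(h)=-\chi(V',V)-\nu(h)=mm'(e+1)-\nu(h).\qquad∎$$

**Lemma 7.** Let $h$ be a profile for $(\tilde m,m',a+e)$, and put $h'_t=\min(h_{a+t},\,m(t+1))$ for $0\le t\le e$. Then $h'$ is a profile for $(m,m',e)$. The functionals $u\mapsto\Gamma(uW)$, with $\Gamma\in\mathcal S(h)$ and $W\in\mathcal P_a^{m\times\tilde m}$, form a dense subset of $\mathcal S(h')$.

*Proof.* A minimum of concave sequences is concave, and the endpoint conditions are immediate. So $h'$ is a profile.

Put $I_j=(\mathcal P_j^{m'})^*$, and let $f\in\mathcal P_s$ map $I_j$ to $I_{j-s}$ by $(f\gamma)(u)=\gamma(fu)$. View $\Gamma$ as an $\tilde m$-tuple in $I_{a+e}$, with span $\langle\Gamma\rangle$. Then $\operatorname{rk}_t\Gamma=\dim\mathcal P_t\langle\Gamma\rangle$. The functionals in the statement are exactly the $m$-tuples in $\mathcal P_a\langle\Gamma\rangle$, so they lie in $\mathcal S(h')$.

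For density we may increase $m$, by padding tuples with zeros and afterwards discarding the added entries. So assume $h'_t=h_{a+t}$. The case $a=0$ is immediate, and the general case follows by iterating the case $a=1$.

Let $a=1$, $G\in\mathcal S^\circ(h')$ and $M=\langle G\rangle$. The space $M^-=\{\gamma\in I_{e+1}:\mathcal P_1\gamma\subseteq M\}$ is isomorphic to the kernel of
$$M^2\to I_{e-1},\qquad(\gamma_0,\gamma_1)\mapsto z\cdot\gamma_0-1\cdot\gamma_1 .$$
Its dimension $2h_1-h_2$ does not depend on $G$. Hence the existence of an $h_0$-tuple $\Gamma$ in $M^-$ with $\mathcal P_1\langle\Gamma\rangle=M$ is an open condition on $G$. Such a $\Gamma$, padded with zeros, lies in $\mathcal S(h)$.

The condition holds for some $G$: take any $\Gamma\in\mathcal S^\circ(h)$ and let $G$ span $\mathcal P_1\langle\Gamma\rangle$. By irreducibility it holds on a dense set. ∎

By transposition, the corresponding statement holds for multiplication on the other side.

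**Lemma 8.** Let $k=e+1$. For all $A\in\mathcal P_a^m$ and $\beta\in(\mathcal P_{a+e}^{m'})^*$ we have $\dim N(A,\beta)\ge\hat\nu$, with equality generically. Moreover $\hat\nu=\nu(\hat h)$, where
$$\hat h_t=\min\big(m(t+1),\ a+t+1,\ m'(k-t)\big).$$

*Proof.* The space of all $\beta$ is $\mathcal S(h)$ for $h_t=\min(t+1,\,m'(a+k-t))$. By Lemma 7, the image of $(A,\beta)\mapsto A\beta$ is dense in $\mathcal S(\hat h)$. The space $N(A,\beta)$ is the annihilator of the image of the differential of this map. By Lemma 6, it remains to compute $\nu(\hat h)$.

Suppose $m\ge2$ and $\max g_i+\max g'_j\le k+1$. Then
$$\hat h_t=m(t+1)-\sum_i(t-g_i+1)_+-\sum_j(t-k+g'_j)_+ .$$
So $n_t$ counts how many of the numbers $g_i-1$ and $k-g'_j$ equal $t$. Two numbers in the same group differ by at most one and contribute nothing to $\nu$. The remaining pairs contribute $\hat\nu$.

Suppose instead that $\max g_i+\max g'_j\ge k+2$. Then $\hat\nu=0$. Each $t$ satisfies $t+1<\max g_i$ or $k-t<\max g_j'$, so the middle term of $\hat h_t$ is redundant. It is also redundant when $m=1$. In these cases $\mathcal S(\hat h)$ is the whole space, and $\nu(\hat h)=0$. ∎

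## Appendix B. Omitted Proofs

### B.1 Rank of the block-columns

*Proof of Theorem 1.* Regard
$$G_l(u)=\Omega(W_{L+1}\cdots W_{l+1}\,u\,W_{l-1}\cdots W_1)$$
as a function of independent variables $(\theta,\Omega)$. The space of all $\Omega$ has profile $\min(t+1,\,K(d-t))$. Apply Lemma 7 successively to $W_1,\dots,W_{l-1}$, and then its transpose to $W_{L+1},\dots,W_{l+1}$. This shows that the image of $G_l$ is dense in $\mathcal S(h^{(l)})$. By Lemma 6, the differential of $G_l$ has rank at most $R_l$ everywhere, with equality generically.

By the chain rule, the $l$-th block-rows of $H_{\mathcal L}$, $H_O$ and $H_F$ factor through this differential. The three matrices are symmetric, so (a) follows. The transpose of the differential is the $l$-th block-column of the stacked matrix in Lemma 4. That lemma gives (b). ∎

**Comparison with (1).** In the Toeplitz representation, $G_l$ is a fixed linear image of an $M_l\times M_{l-1}$ matrix of rank at most $q$. Therefore $R_l\le\min\big(p_l,\,q(M_{l-1}+M_l-q)\big)$. These numbers agree with the column bounds in (1) except at the two end layers, where the total excess is at most $q(d+K-2s)\le q(d+K-q)$. Since also $\sum_lR_l\le p$, the sum $\sum_l R_l$ is at most the sum of the bounds (1).

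### B.2 A rigid configuration for one layer

Fix $(m,m',a,k)$ and put $e=k-1$. Consider the map $\mu(A,W,\beta)=(WA,\ A\beta,\ \beta W)$. A vector $(x,v,y)$ lies in $\ker D\mu$ exactly when
$$Wx+vA=0,\tag{4}$$
$$x\beta+Ay=0,\tag{5}$$
$$\beta v+yW=0.\tag{6}$$

**Lemma 9.** Suppose $(m,m',a,k)$ is roomy, or $m=m'$ and $k\ge2$. Then there is a triple $(A,W,\beta)$ with $\beta W=0$ and the following properties.

(i) $\dim N(A,\beta)=\hat\nu$.

(ii) One of the maps $v\mapsto\beta v$ and $y\mapsto yW$ is onto $(\mathcal P_a^m)^*$.

(iii) If $\mu$ is constant on a polynomial curve $(A(t),W(t),\beta(t))$ that passes through the triple at $t=0$, then $A(t)$ and $\beta(t)$ are constant.

*Proof.* **Step 1: a criterion for (iii).** In each construction, $A$ and $\beta$ will consist of $r$ nonzero blocks, with $W$ and $A\beta$ block diagonal. We will prove (i) and
$$\dim\ker D\mu\le r+\hat\nu.\tag{7}$$
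These imply (iii), as follows. Let $\tau\in(\mathbb C^*)^r$ act by a scalar on each block. The triples
$$(\tau A,\ W\tau^{-1}+n,\ \beta\tau^{-1}),\qquad n\in N(\tau A,\beta\tau^{-1}),$$
all have the same image under $\mu$. By (i), Lemma 8 and semicontinuity, they form a manifold of dimension $r+\hat\nu$ near the given triple. By (7) and the implicit function theorem, this manifold is locally the whole fibre of $\mu$.

Thus $A(t)=\tau(t)A$ and $\beta(t)=\beta\tau(t)^{-1}$ for small $t$. Both $\tau(t)$ and $\tau(t)^{-1}$ are then polynomial in $t$, so $\tau$ is constant.

Let $Z$ be the space of solutions $(x,y)$ of (5). Since $N(A,\beta)$ is dual to the cokernel of that linear system,
$$\dim Z=\dim N(A,\beta)+m(a+1)+m'(a+k)-mm'k.\tag{8}$$
Also, given $(x,y)$, equations (4) and (6) determine $v$ up to $N(A,\beta)$.

**Step 2: the roomy case.** Take $(A,\beta)$ generic, $W=0$ and $r=1$. Lemma 8 gives (i). Equations (3) and (8) give $\dim Z=1$, and (7) follows. Roominess implies $m'k\ge a+1$. By Lemma 6 we then have $\operatorname{rk}_a\beta=a+1$, so $v\mapsto\beta v$ is onto.

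**Step 3: the construction for $m=m'$.** Put $c=\lfloor e/2\rfloor$, so that $c+1\le e$. The layer is roomy if $e$ is even and $a<(m-1)c$, or if $e$ is odd and $a<(m-1)(c+1)$. Assume neither holds. Set
$$r=\min\big(m,\ a-(m-1)c+1\big),$$
and choose positive integers with $s_1+\dots+s_r=m$. When $e$ is odd, $r=m$ and every $s_i=1$.

Choose monic polynomials $\pi_0,\dots,\pi_r$ with simple real roots, such that the roots of different $\pi_i$ lie in disjoint intervals and
$$\deg\pi_i=s_ic+1\quad(i\ge1),\qquad\deg\pi_0=a-(m-1)c-r+1 .$$
Their product has degree $a+c+1$. Dividing by it identifies $\mathcal P_a$ and $\mathcal P_{a+e}$ with spaces $\mathcal X$ and $\mathcal Y$ of rational functions. These have at most simple poles, located at the chosen roots. At infinity they are $O(z^{-c-1})$ and $O(z^{e-c-1})$, respectively.

Let $\operatorname{Res}_i$ denote the sum of the residues at the roots of $\pi_i$. For $1\le i\le r$, define
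$$\zeta_i=(1,z^c,\dots,z^{(s_i-1)c})^\top,\qquad A^{(i)}=\zeta_i/\pi_i,\qquad\beta^{(i)}(f)=\operatorname{Res}_i(\zeta_i^\top f).$$
Then $A\beta$ is block diagonal.

Choose $b_i\in\mathcal P_{c+1}^{s_i}$ with $\zeta_i^\top b_i=\pi_i$, and choose distinct nonzero constants $\gamma_i$. Let $W$ be block diagonal. Its $i$-th block $W^{(i)}$ has first column $\gamma_ib_i$, followed by the columns $z^c\mathbf e_j-\mathbf e_{j+1}$ for $1\le j<s_i$, where $\mathbf e_j$ are the standard basis vectors. Then
$$\zeta_i^\top W^{(i)}=(\gamma_i\pi_i,0,\dots,0),\qquad\det W^{(i)}=\pm\gamma_i\pi_i.\tag{9}$$
Hence $\beta W=0$. Multiplication by $W$ is injective, so $y\mapsto yW$ is onto and (ii) holds.

**Step 4: solving (5) when $\pi_0=1$.** Index the entries of block $i$ by $0\le j<s_i$. Equation (5) says
$$\operatorname{Res}_i\big(z^{jc}u\,x_{i'j'}\big)=-y_{ij}\big(uz^{j'c}/\pi_{i'}\big)\qquad(u\in\mathcal P_e).\tag{10}$$
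Put $f=x_{i',j'+1}-z^cx_{i'j'}$. For $u\in\mathcal P_c$, compare (10) for $(j'+1,u)$ and for $(j',z^cu)$. This gives $\operatorname{Res}_i(wf)=0$ for all $i$ and all $w\in\mathcal P_{s_ic}$. So $f$ has no poles. It also vanishes at infinity, so $f=0$. Consequently
$$x^{(i')}=\xi_{i'}A^{(i')},$$
where the scalar function $\xi_{i'}$ is bounded at infinity and regular at the roots of $\pi_{i'}$. Equation (10) becomes
$$y_{ij}(w/\pi_{i'})=-\operatorname{Res}_i\big(z^{jc}w\,\xi_{i'}/\pi_{i'}\big)\qquad(\deg w\le\deg\pi_{i'}+e-c-1).\tag{11}$$
The functions $w/\pi_{i'}$ span $\mathcal Y$, so $x$ determines $y$.

Take $w=\pi_{i'}u$ with $u\in\mathcal P_{e-c-1}$. The case $i'=i$ shows that $y_{ij}$ vanishes on polynomials. The case $i'\ne i$ then gives $\operatorname{Res}_i(z^{jc}u\,\xi_{i'})=0$.

The multipliers $z^{jc}u$ span $\mathcal P_{\deg\pi_i-2}$ if $e$ is even, and $\mathcal P_{\deg\pi_i-1}$ if $e$ is odd. So the principal part of $\xi_{i'}$ at the roots of $\pi_i$ is a constant multiple of $1/\pi_i$, and it vanishes if $e$ is odd. Thus, for some constants $\lambda_{i'}$ and $\varphi_{i'i}$,
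$$\xi_{i'}=\lambda_{i'}+\sum_{i\ne i'}\frac{\varphi_{i'i}}{\pi_i},\qquad\text{with }\varphi=0\text{ if }e\text{ is odd}.\tag{12}$$

If $e$ is odd, then $a=(m-1)(c+1)$, and (8) reads $\dim Z=\dim N+m$. By (12), $\dim Z\le m$. Hence $N=0$, and (i) and (7) follow.

If $e$ is even, then $a=(m-1)c+r-1$. Exactly $m-r$ of the $g_i$ and $m-r$ of the $g'_j$ equal $c$, and the others equal $c+1$. So $\hat\nu=(m-r)^2$. Equation (8) reads
$$\dim Z=\dim N+r^2-(m-r)^2.$$
By (12), $\dim Z\le r^2$, and by Lemma 8, $\dim N\ge\hat\nu$. Both must be equalities. This proves (i), and it shows that every choice of $(\lambda,\varphi)$ occurs in $Z$.

**Step 5: eliminating $\varphi$ for even $e$, still with $\pi_0=1$.** For $(x,y)\in Z$ and $f\in\mathcal Y^{s_i}$ we have
$$y^{(i)}(f)=\sum_{i'\ne i}\varphi_{i'i}\operatorname{Res}_{i'}\big(\zeta_i^\top f/\pi_i\big)-\operatorname{Res}_i\big(\xi_i\,\zeta_i^\top f\big).\tag{13}$$
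Indeed, both sides vanish on polynomials. On entries $w/\pi_{i'}$ with $\deg w<\deg\pi_{i'}$, the formula follows from (11) and (12). For $i'\ne i$ we use that $z^{jc}w/(\pi_i\pi_{i'})=O(z^{-2})$, so its residues sum to zero.

Let $(x,v,y)\in\ker D\mu$ and $(\tilde x,\tilde y)\in Z$. Equations (4), (5) and (6) give, in turn,
$$\tilde y(Wx)=-\tilde y(vA)=\beta(v\tilde x)=-y(W\tilde x).$$
Put $\kappa_{i'i}=\operatorname{Res}_{i'}\big(1/(\pi_i\pi_{i'})\big)=-\kappa_{ii'}$. By (9), $\zeta_i^\top W^{(i)}\tilde x^{(i)}=\gamma_i\tilde\xi_i$. Substituting into (13) yields
$$0=y(W\tilde x)+\tilde y(Wx)=\sum_{i\ne i'}(\gamma_i-\gamma_{i'})\,\kappa_{i'i}\,\varphi_{i'i}\,\tilde\varphi_{ii'} .$$
The number $\kappa_{i'i}$ is the divided difference of $1/\pi_i$ at the roots of $\pi_{i'}$. It is therefore a positive multiple of a derivative of $1/\pi_i$ at a real point lying to one side of all roots of $\pi_i$. All terms in Leibniz's formula for that derivative have the same sign, so $\kappa_{i'i}\ne0$.

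Since $\tilde\varphi$ is arbitrary, $\varphi=0$. Only the $r$ parameters $\lambda_i$ remain, which proves (7).

**Step 6: the case $\pi_0\ne1$.** Now $r=m$. Let $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$ consist of the functions that are regular at the roots of $\pi_0$. Restricting to them gives the triple of Steps 4 and 5 for $a=(m-1)(c+1)$. That triple has $N=0$, so ours does too, and (i) holds.

By (9), $W$ is invertible at the roots of $\pi_0$. Since $vA$ is regular there, (4) forces $x\in\mathcal X_0^m$. Hence $(x,v,y)\mapsto(x,v,y|_{\mathcal Y_0^m})$ maps $\ker D\mu$ into the kernel for the restricted triple. This map is injective by (6), because $\mathcal Y^m=\mathcal Y_0^m+W\mathcal X^m$. So (7) holds here as well. ∎

### B.3 Induction over the layers

Let $\Phi_l(W_1,\dots,W_l,\beta)=\beta(W_l\cdots W_1)$, where $\beta\in(\mathcal P_{a_l}^{m_l})^*$ is now a free variable. At a point $w$, define $N_j(w)$ using $\beta_j=\beta W_l\cdots W_{j+1}$. Put
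$$\mathcal N(w)=N_1(w)\oplus\dots\oplus N_l(w)\oplus0 .$$
As in (2), $\mathcal N(w)\subseteq\ker\nabla^2\Phi_l(w)$. By Lemma 8, $\dim N_j(w)\ge\hat\nu_j$.

**Proposition 10.** Assume (A1) and let $l\le L$. For generic $w$, we have $\ker\nabla^2\Phi_l(w)=\mathcal N(w)$ and $\dim N_j(w)=\hat\nu_j$ for all $j\le l$.

*Proof.* The form $\Phi_1=\beta(W_1)$ is nondegenerate. Assume the claim for $l-1$. Suppose, for contradiction, that the generic nullity of $\nabla^2\Phi_l$ exceeds $\sum_{j\le l}\hat\nu_j$.

Let $U$ be the Zariski open set where $\dim N_j=\hat\nu_j$ for all $j$. On $U$, the space $\mathcal N(w)$ varies continuously. Lemma 5 gives the following statement at generic points of $U$, and compactness of the unit sphere extends it to all of $U$. Orthogonality is Hermitian throughout.

(∗) For each $w\in U$ there is a unit vector $u\perp\mathcal N(w)$ such that $\nabla\Phi_l(w+tu)$ is constant in $t$.

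Let $J$ be the Jacobian of $(W_1,\dots,W_{l-1})\mapsto A_{l-1}$. Then
$$\nabla\Phi_l=\big(J^\top(\beta W_l),\ A_{l-1}\beta,\ W_lA_{l-1}\big).\tag{14}$$
By induction, the generic kernel of $\nabla^2\Phi_{l-1}$ contains no nonzero vector of the form $(0,y)$. So $J^\top$ is generically injective, and the map to $A_{l-1}$ has dense image.

**First limit: removing the earlier layers.** Let $(A_*,W,\beta)$ be the triple of Lemma 9 for layer $l$. Choose a generic point $w^-=(W_1,\dots,W_{l-1},\beta^-)$ for $\Phi_{l-1}$, with $A=A_{l-1}$ so close to $A_*$ that $\dim N(A,\beta)=\hat\nu_l$. By (ii), there are $(W_\varepsilon,\beta_\varepsilon)\to(W,\beta)$ with $\beta_\varepsilon W_\varepsilon=\varepsilon\beta^-$.

For small $\varepsilon\ne0$, the point $w_\varepsilon=(W_1,\dots,W_{l-1},W_\varepsilon,\beta_\varepsilon)$ satisfies $N_j(w_\varepsilon)=N_j(w^-)$ for $j<l$, and it lies in $U$. Take $u_\varepsilon$ from (∗). Along a subsequence, $u_\varepsilon$ converges to a unit vector $u=(v_{<l},v,y)$ with
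$$v_{<l}\perp\bigoplus_{j<l}N_j(w^-),\qquad v\perp N(A,\beta).$$

Let $J_\varepsilon(t)$ and $b_\varepsilon(t)$ be the values of $J$ and $\beta W_l$ along $w_\varepsilon+tu_\varepsilon$. By (14),
$$J_\varepsilon(t)^\top b_\varepsilon(t)=\varepsilon J^\top\beta^-.\tag{15}$$
In the limit, $J_0(t)^\top b_0(t)=0$. Injectivity near $t=0$ shows that the polynomial $b_0$ vanishes identically. Together with the other two components of (14), this shows that $\mu$ is constant on the polynomial curve
$$\big(A(t),\ W+tv,\ \beta+ty\big),\qquad A(t)=(W_{l-1}+tv_{l-1})\cdots(W_1+tv_1).\tag{16}$$

We claim that this curve is not constant. Differentiating (15) at $t=0$ gives
$$J_\varepsilon'(0)^\top\beta^-+J^\top b_\varepsilon'(0)/\varepsilon=0.$$
Since $J^\top$ is injective, $b'_\varepsilon(0)/\varepsilon$ converges to some $\eta$ with $J_0'(0)^\top\beta^-+J^\top\eta=0$.

If (16) were constant, we would have $v=0$, $y=0$ and $Jv_{<l}=0$. Then $(v_{<l},\eta)$ would lie in $\ker\nabla^2\Phi_{l-1}(w^-)=\mathcal N(w^-)$. Orthogonality would force $v_{<l}=0$, contradicting $\|u\|=1$.

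**Second limit: reaching the rigid triple.** Repeat this construction for a sequence $A\to A_*$. Write $A(t)=A+\sum_{j=1}^{l-1}t^jA^{[j]}$, and rescale $t$ in each curve (16) so that
$$\max\Big(\|v\|,\ \|y\|,\ \max_j\|A^{[j]}\|^{1/j}\Big)=1 .$$
A subsequence converges to a nonconstant polynomial curve through $(A_*,W,\beta)$ on which $\mu$ is constant. By (i), the spaces $N(A,\beta)$ converge to $N(A_*,\beta)$, so the limit satisfies $v\perp N(A_*,\beta)$.

By (iii), the limit has $A(t)=A_*$ and $y=0$. Equations (4) and (6) now give $v\in N(A_*,\beta)$, so $v=0$. The limit curve is therefore constant, a contradiction. ∎

### B.4 The output layer

*Proof of Theorem 2.* Write $A=A_L$, $B=W_{L+1}$ and $m=m_L$. As noted in the preceding proof, Proposition 10 implies that the map to $A_L$ has dense image. We first show that (A2) has two consequences.

(a) The map $(B,\Omega)\mapsto\Omega B$ is onto $(\mathcal P_{a_L}^m)^*$.

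(b) For generic $(A,B,\Omega)$, the equations $Bx+vA=0$ and $x\Omega=0$ force $x=0$.

Suppose $Kd_L\ge\rho_L$. By Lemma 6, a generic $\Omega$ has $\operatorname{rk}_{a_L}\Omega=\rho_L$. Then $B\mapsto\Omega B$ is onto, and $x\Omega=0$ alone forces $x=0$.

Suppose $K\ge m$. Take $B$ to be the identity matrix followed by $K-m$ zero rows, which gives (a). Take $A$ real and generic, with entries $\alpha_1,\dots,\alpha_m$, and put
$$\Omega(f)=\sum_{j\le m}\int_0^1\alpha_jf_j\,dz.$$
A real solution of the equations in (b) has $x_i=-\sum_jv_{ij}\alpha_j$. Then $x\Omega=0$ gives $\int_0^1x_i^2\,dz=0$, so $x=0$. At this point the solution space is thus $\{(0,v):vA=0\}$. The solution space always contains this subspace, so semicontinuity gives (b).

Now fix a real generic $(\theta,\Omega)$. By (a), Proposition 10 applies at $(W_1,\dots,W_L,\Omega B)$. Let $(v_1,\dots,v_{L+1})$ be killed by both $DA_{L+1}$ and $H_F$, and let $x$ be the induced variation of $A_L$.

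The variations of $A_{L+1}$ and $G_{L+1}$ vanish, so $Bx+v_{L+1}A=0$ and $x\Omega=0$. By (b), $x=0$. The variations of $G_1,\dots,G_L$ also vanish. Together these facts say that
$$(v_1,\dots,v_L,\ \Omega v_{L+1})\in\ker\nabla^2\Phi_L .$$
Proposition 10 gives $v_l\in N_l$ for $l\le L$, and $\Omega v_{L+1}=0$. Since also $v_{L+1}A=0$, we have $v_{L+1}\in N_{L+1}$. By Lemma 8, $\dim N_{L+1}=\hat\nu_{L+1}$.

Lemma 4 now bounds the generic nullity of $H_{\mathcal L}$ by $\sum_l\hat\nu_l$, and (2) gives equality and identifies the kernel.

Let $\hat h$ be the profile of Lemma 8 for layer $l$. Since $h^{(l)}\le\hat h$, we have $\mathcal S(h^{(l)})\subseteq\mathcal S(\hat h)$, and so $R_l\le p_l-\hat\nu_l$. On the other hand, Theorem 1 gives $\sum_l(p_l-\hat\nu_l)\le\sum_lR_l$. Hence $R_l=p_l-\hat\nu_l$ for every $l$.

Finally, if $Kd_L\ge\rho_L$, the equation $x\Omega=0$ alone gives $x=0$. The same argument then shows that
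$$\ker H_F=N_1\oplus\dots\oplus N_L\oplus\{v:\Omega v=0\}.$$
The last summand has codimension $m_L\rho_L$ in the output layer, which gives the formula for $\operatorname{rk}H_F$. ∎
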